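# REVIS: EXACT CAUSAL FEATURE SELECTION FOR TIME SERIES WITH HIDDEN AUTOCORRELATED BACKGROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal feature selection asks which few coordinates of a high-dimensional time series act on one another. Dong and Kluger (2023) state that maximizing a modified transfer entropy returns a subset of these features. They assume acyclic first-order dynamics, memoryless nuisance features, no hidden variables and an interaction regularity condition. We give a counterexample to that statement and prove a stronger theorem for a different objective. REVIS (REVersal Information Selection) maximizes the information that the selected features carry about the direction of time. Under a positivity condition, its smallest maximizer is *exactly* the interacting set. No regularity condition is needed, and the nuisance features may be arbitrary nonlinear mixtures of the interacting features and a hidden autocorrelated background, provided the background is reversible. The theorem covers any finite lag, and it covers feedback outside an explicit arithmetic exception. For first-order acyclic dynamics it needs no faithfulness. We also show that no irreversible background can be admitted when two consecutive time points are used, and we give finite-sample bounds that match up to constants.

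## 1 INTRODUCTION

In a gene expression time course, a few genes may regulate one another while thousands of others merely correlate with them. The latter also follow slow unobserved processes, and mixtures of such processes predict one another without acting on one another. A selection method has to discard both kinds of association.

GEASS (Dong and Kluger, 2023) approaches this task by maximizing one score, the modified transfer entropy (mTE), over feature subsets. Its main result, Theorem 2.4 there, states that a smallest maximizer contains only interacting features, each connected to another selected feature. Several problems remain.

- The conclusion is an inclusion, so interacting features may be lost.
- Nuisance features must have no memory of their own, and hidden variables are excluded.
- The dynamics must be first-order, acyclic and faithful, and must satisfy exponentially many information inequalities.
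- The guarantee for the trained network is asymptotic and requires injective embeddings.

**Our contribution.** We address these problems by comparing the data with their time reversal.

1. We show that mTE can select a nuisance feature under all of the original assumptions, so the objective has to change (Proposition 2.2).
2. We prove exact recovery under hidden autocorrelated backgrounds, allowing higher lags and feedback (Theorem 2.4). For two consecutive time points, the class of backgrounds is maximal (Theorem 2.5).
3. We prove a finite-sample guarantee without injectivity, a matching lower bound, and a polynomial-time guarantee for linear Gaussian interactions (Section 3).

### 1.1 Related works

**Causal feature selection.** Directed information graphs (Quinn et al., 2015), causation entropy (Sun et al., 2015) and PCMCI (Runge et al., 2019) recover causal parents exactly when all common causes are observed. Bonetti et al. (2023) bound the prediction error after transfer entropy selection. LPCMCI (Gerhardus and Runge, 2020) allows latent variables and returns an equivalence class of graphs. SyPI (Mastakouri et al., 2021) allows them for a given target, under restrictions on the graph. Recent work develops gated refinement (Fesanghary and Havaldar, 2026), deconfounding (Fesanghary, 2026) and conditional independence tests (Shi and Shah, 2026). In our model the nuisance features can form a dense Granger graph, so even exact recovery of that graph gives the wrong set. We know of no earlier theorem that identifies the interacting set in this model.

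**Time reversal.** Our score is the time asymmetry of Feng and Crooks (2008), evaluated on a feature subset. Seif et al. (2021) learn the direction of time with a classifier. Using time reversal to suppress mixed noise goes back to Haufe et al. (2013). Winkler et al. (2016) justify it for bivariate linear systems with one-way flow, and Kořenek and Hlinka (2021) show that causal directions need not flip under reversal in larger networks. Auconi et al. (2019) bound the irreversibility of a signal–response pair from below by a backward transfer entropy. Lynn et al. (2022) decompose irreversibility by interaction order, and Kozlov and Vasilyev (1980) characterize reversible synchronous dynamics. What we add is a determination of which features carry the irreversibility of a general nonlinear network, and its use for exact selection.

## 2 REVERSAL INFORMATION (RI)

Let $x^t=(x^t_1,\dots,x^t_p)$, $t\in\mathbb Z$, be stationary, with each feature in a standard Borel space. Fix a maximal lag $\ell\ge1$. The window $Z=(x^0,\dots,x^\ell)$ has law $P$, and its reversal $\check Z=(x^\ell,\dots,x^0)$ has law $\check P$. Put $\bar P=(P+\check P)/2$. A subscript $S\subseteq[p]$ restricts to the features in $S$.

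**Definition 2.1.** *The reversal information of $S$ is*
$$\mathrm{RI}(S):=\mathrm{KL}(P_S\,\|\,\bar P_S)=I(D;W_S)\in[0,\log 2],\tag{1}$$
*where $D$ is an independent fair sign, $W=Z$ if $D=+$, and $W=\check Z$ otherwise.*

The score of Dong and Kluger is
$$\mathrm{mTE}(A,B)=I(x_A^0;x_B^1)-I(x_A^0;x_B^0).$$
They assume the causal Markov condition, faithfulness and causal sufficiency (A1–A3), stationarity and ergodicity (A4), and an acyclic graph on the interacting features (A5). Their condition A6 concerns disjoint sets $A,B$ such that $A$ consists of parents of $B$, or $B$ of children of $A$. For every other set $C$ it requires
$$\min\{I(x_A^0;x_B^1\mid x_C^0),\ I(x_A^0;x_B^1\mid x_C^1)\}>I(x_A^0;x_B^0\mid x_C^0)\tag{2}$$
whenever the left side is positive. We take "other" to mean disjoint from $A\cup B$, and parents to be parents along lagged edges. These conditions do not imply their Theorem 2.4, as Appendix A.1 shows.

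**Proposition 2.2.** *There is a finite-valued process satisfying A1–A6 whose unique mTE maximizer contains a nuisance feature.*

We now state our model. Write $T$ for the interacting set and $U=[p]\setminus T$.

**Assumptions:**

**B1 Causal dynamics.** Given the past of $x_T$, the values $x_j^t$, $j\in T$, are independent with time-invariant densities $p_j(\cdot\mid\text{parents})$. The parents are values $x_i^{t-s}$ with $i\in T$ and $1\le s\le\ell$, written $i\to_s j$. Each $p_j$ depends on all its listed parents. Self-loops and cycles are allowed. Every feature of $T$ shares an edge with a different feature.

**B2 Reversible background.** We have $x_U^t=\phi(x_T^t,h^t)$ for a measurable map $\phi$ and an unobserved stationary process $h$ independent of $x_T$. The law of $(h^0,\dots,h^\ell)$ is invariant under reversal.

**B3 Positivity.** $Z$ has a positive density with respect to a product $\bigotimes_{t,k}\nu_k$ of $\sigma$-finite measures.

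**Remark 2.3.** Independent, identically distributed $h^t$ give the same-time nuisance features used in the proof of Dong and Kluger. B2 also admits any number of independent scalar stationary Gaussian processes with arbitrary autocovariances, and any reversible Markov chain. Neither $\phi$ nor $h$ need be sparse, smooth or known. B3 is our one additional hypothesis. Some such condition is needed, since an exact copy of an interacting feature cannot be told from the original.

Below, *faithfulness* refers only to $x_T$ and its time-unrolled graph. To describe the exception for feedback, let $\mathcal C$ be the connected component of $k\in T$, ignoring edge directions. We call $k$ a *resonant hub* if both of the following hold.

- $k$ is joined to every other feature of $\mathcal C$, and $k\to_s j$ holds if and only if $j\to_s k$.
- There are an even integer $q\ge0$ and integers $(s_j)_{j\in\mathcal C}$, with $s_k=0$ and $s_j\not\equiv0\pmod q$ for $j\ne k$, such that every edge $i\to_b j$ in $\mathcal C$ has $b\equiv s_i+s_j\pmod q$.

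Congruence modulo $0$ means equality. A component has no resonant hub if it is acyclic apart from self-loops. It also has none if any of its features has a self-loop of odd lag, such as ordinary lag-one autocorrelation.

**Theorem 2.4.** *Assume B1–B3. The maximizers of $\mathrm{RI}$ are exactly the supersets of one set $S^*$, and $S^*\subseteq T$. Moreover:*

*(a) Under faithfulness, every feature of $T\setminus S^*$ is a resonant hub. In particular, $S^*=T$ if each component is acyclic apart from self-loops or contains a self-loop of odd lag.*

*(b) If $\ell=1$, then $S^*$ contains both ends of every one-way edge, without faithfulness. In particular, $S^*=T$ if the graph has no two-cycle.*

*(c) For finite alphabets of size at least two and any graph, $S^*=T$ for Lebesgue-almost all conditional probability tables. This remains true if the network generating $x_T$ also has unobserved finite-valued nodes and acyclic same-time edges.*

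The proof is in Appendix A.2. In the setting of Dong and Kluger with B3 added, part (b) gives $S^*=T$ without A2 or A6. Both of their conclusions, inclusion and connectedness, follow from this equality.

For $\ell=1$, the score RI uses the same two time points as mTE. No method using those two points can handle more backgrounds (Appendix A.3).

**Theorem 2.5.** *Let $h$ be any stationary process for which $(h^0,h^1)$ and $(h^1,h^0)$ differ in law. There are two processes on two binary features with the same law of $(x^0,x^1)$:*

*(i) a faithful process satisfying B1–B3 with the single edge $1\to_1 2$;*

*(ii) a pure nuisance process $x^t=\phi(h_1^t,h_2^t,h_3^t,r^t)$, where $h_1,h_2,h_3$ are independent copies of $h$ and $r$ is an independent reversible Markov chain.*

Consider a class of backgrounds that contains the reversible ones and is closed under independent products. By Theorems 2.4(b) and 2.5, the law of $(x^0,x^1)$ determines $T$ in all positive first-order acyclic models if and only if the class contains nothing else.

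## 3 EMPIRICAL OPTIMIZATION OF REVERSAL INFORMATION

Call $g$ *odd* if $g(\check z)=-g(z)$. Any network $f$ gives an odd function $f(z_S)-f(\check z_S)$. For each $S$, let $\mathcal G_S$ be a class of odd functions of $z_S$. With $\sigma(y)=1/(1+e^{-y})$, define
$$\hat R(S)=\sup_{g\in\mathcal G_S}\frac1n\sum_{i=1}^n\log\big(2\sigma(g(Z_i))\big).\tag{3}$$
We assume that the joint law of the windows $Z_1,\dots,Z_n$ is within total variation $\beta$ of $P^{\otimes n}$. For windows cut from one trajectory with gaps $s$, one may take $\beta=(n-1)\beta(s)$, where $\beta(s)$ is the absolute regularity coefficient (Yu, 1994).

Let $1\le m\le p$ bound $|T|$. REVIS returns
$$\hat S=\bigcap\Big\{S:\ |S|\le m,\ \hat R(S)\ge\max_{|S'|\le m}\hat R(S')-\lambda\Big\}.\tag{4}$$
The idea of intersecting accepted sets comes from Peters et al. (2016). The margin of feature $k$ is
$$\gamma_k=\min\{\mathrm{RI}(T)-\mathrm{RI}(S):|S|\le m,\ k\notin S\}.$$
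By Theorem 2.4 it is positive for every $k\in S^*$.

**Theorem 3.1.** *Assume B1–B3. Suppose that each $\mathcal G_S$ is bounded by $M$ and contains a sup-norm $\varepsilon$-net of size at most $e^K$. Suppose also that some $g^*\in\mathcal G_T$ has $\mathbb E\log(2\sigma(g^*(Z)))\ge\mathrm{RI}(T)-\varepsilon$. Put*
$$u=K+m\log(ep/m)+\log(2/\delta),\qquad \lambda=5\varepsilon+(M+3)u/n .$$
*Then, with probability at least $1-\delta-\beta$,*
$$\{k:\gamma_k>2(M+3)\lambda\}\subseteq\hat S\subseteq T.\tag{5}$$

The proof, in Appendix A.4, follows the likelihood ratio method of Barron and Cover (1991).

**Remark 3.2.** The network needs to be accurate only on $T$, and nothing has to be injective. Suppose $M$ is bounded, all interacting features have margin at least $\gamma$, and $\varepsilon$ is a sufficiently small multiple of $\gamma$. Then exact recovery takes $O(u/\gamma)$ windows.

### 3.1 A matching lower bound

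At constant confidence, this sample size cannot be improved as a function of $K,m,p,\gamma$ (Appendix A.5).

**Theorem 3.3.** *Let $m\ge2$, $p\ge2m$, $0<\gamma\le1/32$, and $K=\log(2^r-1)$ for an integer $r\ge1$. There are classes $\mathcal G_S$ and a family of first-order acyclic, 1-dependent processes such that:*

*(i) every member satisfies the hypotheses of Theorem 3.1 with $M=\log3$ and $\varepsilon=0$, and has $\gamma_k\ge\gamma$ for all $k\in T$;*

*(ii) any estimator that recovers $T$ with probability at least $0.8$ for every member needs a trajectory of length*
$$N>\frac{K+\frac12\log\binom pm}{8\gamma}.$$

Such a trajectory contains $\lfloor N/3\rfloor$ independent windows, so the two bounds agree up to an absolute constant.

### 3.2 A convex algorithm

For linear Gaussian interactions, $p+1$ convex programs replace the subset search. The nuisance features may still be nonlinear and non-Gaussian. The proof is in Appendix A.6.

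**Theorem 3.4.** *Assume B1–B3. Let $Z_T$ be centered Gaussian, with a precision matrix of entrywise $\ell_1$ norm at most $M$. Let every feature have sub-Gaussian norm at most $\kappa$. Take $\mathcal G_S$ to be the odd quadratic forms in $z_S$ with coefficient $\ell_1$ norm at most $M$. Suppose that $\mathrm{RI}([p])-\mathrm{RI}([p]\setminus k)\ge\gamma>0$ for all $k\in T$. There is an absolute constant $C$ such that, if*
$$n\ge C(1+M^2\kappa^4/\gamma^2)\log(2p\ell/\delta),$$
*then with probability at least $1-\delta-\beta$,*
$$T=\{k:\hat R([p])-\hat R([p]\setminus k)>\gamma/2\}.$$

Such a $\gamma$ exists whenever Theorem 2.4 gives $S^*=T$.

### 3.3 Output interpretation

By B1, the recovered process $x_T$ is Markov of order $\ell$ and causally sufficient, although the full data need be neither. Graph discovery methods that assume causal sufficiency can therefore be applied after selection, even when they are invalid before it.

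## 4 EXAMPLES

### 4.1 Mixtures of autocorrelated factors

Let $h_1,h_2$ be independent stationary Gaussian AR(1) processes with unit innovation variances and coefficients $\rho_1\ne\rho_2$. The nuisance features $x_{1},x_2=(h_1\pm h_2)/\sqrt2$ form a vector autoregression with both cross coefficients equal to $(\rho_1-\rho_2)/2$. Each Granger-causes the other. For $\rho_1=-\rho_2=\rho$,
$$\mathrm{mTE}(\{1\},\{2\})=-\tfrac12\log(1-\rho^2),$$
which is unbounded as $\rho\to1$. Their reversal information is zero.

### 4.2 Why exceptions are needed

For $\rho_1=-\rho_2$, the process above is also a faithful causal model with edges $1\to_12$ and $2\to_11$. Both features are resonant hubs. The same path law thus has one description with $T=\{1,2\}$ and another with $T=\emptyset$. No method can extend Theorem 2.4(a) to all graphs.

Next let $x^t$ be independent fair signs and $y^{t+1}=y^{t-1}x^te^{t+1}$, where the $e^t$ are independent signs with mean $1/2$. The graph is acyclic apart from a self-loop, and the process is unfaithful. For $\ell=2$ its window density is proportional to $1+\frac12y^0x^1y^2$, so the process is itself an admissible background. No method can extend Theorem 2.4(b) to $\ell=2$.

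## 5 CONCLUSIONS

Reversal information identifies the interacting features exactly, under a nuisance model with memory and hidden common causes. For two consecutive time points the class of backgrounds cannot be enlarged, and the empirical version attains the worst-case optimal sample size.

**Limitations.** The results concern RI and do not validate mTE. The background must be independent of the interacting features, and a same-time cause of an interacting feature is not covered as a nuisance feature. An autonomous irreversible feature would be selected. Like the theorem of Dong and Kluger, ours is a time-series result; the score vanishes on reflection-symmetric spatial data. Being a resonant hub is necessary for a faithful model to lose a feature, but not sufficient. Outside Theorem 3.4 we assume global optimization. We report no experiments.

**Broader impact.** The results may help separate regulation from shared slow variation in biological time courses. With inferred pseudo-time, stationarity would need separate justification.

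## APPENDIX

## A PROOFS

### A.1 Proof of Proposition 2.2

**Step 1. The process.** Take seven interacting features with lag-one edges
$$\text{heavy: }1\to3,\ 2\to4,\ 6\to7;\qquad\text{light: }1\to2,\ 3\to5,\ 3\to6 .$$
Feature 8 is a nuisance feature and a same-time child of 5. Give depth 0 to feature 1, depth 1 to features $2,3$, depth 2 to features $4,5,6,8$, and depth 3 to feature 7.

A *token* is a sequence, indexed by $\mathbb Z$, of independent uniform bit strings. Different tokens are independent. At time $t$, a feature of depth $d$ displays entry $t-d$ of each token it holds. The tokens are:

- one for each lagged edge, held by its two ends, of 20 bits for a heavy edge and 4 bits for a light edge;
- a one-bit token $\xi$ held by $1,2,3,5,8$;
- a one-bit token $\eta$ held by $3,5,6$;
- a private token of at least 80 bits for each feature, sized so that all alphabets are equal.

The holders of each token form a subtree. Hence each non-root feature is generated from its single parent by a transition matrix, which copies the shared tokens and draws the rest afresh.

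**Step 2. The maximizer.** Measure information in bits. A token adds its size to $\mathrm{mTE}(A,B)$ for each $d$ such that $A$ has a holder at depth $d$ and $B$ has one at depth $d+1$. It subtracts its size for each depth at which both sets have a holder.

The additions total at most $60+12+2+1=75$. Overlapping sets therefore have negative score, because of the private tokens. A disjoint pair scores at most 55 unless all heavy edges lead from $A$ to $B$. In the remaining case $\{1,2,6\}\subseteq A$ and $\{3,4,7\}\subseteq B$, and the score is
$$60+\mathbf 1[5\in B\text{ or }8\in B]-\mathbf 1[5\in B]-\mathbf 1[\text{one of }5,8\text{ is in }A\text{ and the other in }B].$$
The unique maximizer is $A=\{1,2,6\}$, $B=\{3,4,7,8\}$, with value 61.

**Step 3. Condition A6.** Whenever (2) is required, some lagged edge leads from $A$ to $B$. No feature of $C$ holds its token, so the left side is at least 4. Distinct features of equal depth share only $\xi$, at depths 1 and 2, and $\eta$, at depth 2. The right side is therefore at most 3.

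**Step 4. Faithfulness.** Replace each transition matrix $Q$ by $(1-2\epsilon)Q+\epsilon I+\epsilon J$, where $J$ is the uniform stochastic matrix. Its determinant is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1/2$. So all the matrices are positive and invertible for small $\epsilon>0$. The finitely many strict inequalities of Steps 2 and 3 persist by continuity.

The unrolled graph consists of independent copies of a rooted tree. The process is thus Markov to this graph, causally sufficient, stationary and ergodic. There are no colliders, so two nodes are d-connected exactly when the path between them exists and avoids the conditioning set. Their conditional joint table is then a product of the edge matrices on that path, or their transposes, interlaced with positive diagonal matrices. This table is invertible, so the nodes are dependent. Hence A1–A6 hold. □

The original proof breaks at its equation (15). There A6 is applied to the features through which a nuisance feature is reached, although they need not be children of $A$. Here that feature is 5, whose only parent lies in $B$. The example satisfies B1–B3, and Theorem 2.4(b) gives $S^*=\{1,\dots,7\}$.

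### A.2 Proof of Theorem 2.4

**Step 1. The maximizers.** Let $f$ be the density of $Z_T$, and put
$$F(z)=\log f(z_T)-\log f(\check z_T).$$
Let $H=(h^0,\dots,h^\ell)$. By B2, one map $\Phi$ gives both $Z=\Phi(Z_T,H)$ and $\check Z=\Phi(\check Z_T,\check H)$. The windows $H$ and $\check H$ have the same law and are independent of $Z_T$. So the nuisance window has the same conditional law given the interacting window under $P$ and under $\check P$. Consequently
$$dP/d\check P=e^F,\qquad \Pr(D=+\mid W)=\sigma(F(W)).\tag{6}$$

By the chain rule, $\mathrm{RI}([p])-\mathrm{RI}(S)=I(D;W\mid W_S)\ge0$. Equality holds exactly when $\sigma(F(W))$ is almost surely a function of $W_S$.

Replace each $\nu_k$ by an equivalent probability measure. Let $E_S$ be conditional expectation given $z_S$ under the resulting product measure. By B3 this measure has the same null sets as $\bar P$. Hence $S$ is a maximizer exactly when $E_S\sigma(F)=\sigma(F)$.

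Fubini's theorem gives $E_SE_{S'}=E_{S\cap S'}$. The maximizers are therefore closed under intersections and under taking supersets, and $T$ is one of them. Their intersection $S^*$ has the stated properties. Moreover, $k\notin S^*$ exactly when $F$ agrees almost everywhere with a function free of feature $k$. This step does not use B1.

**Step 2. A missed feature has mirror-symmetric dependences.** Write $(j,t)$ for the entry $x_j^t$. For distinct entries $v,w$ of $Z_T$, write $v\sim w$ if they are dependent given all other entries of $Z_T$. By the factorization criterion for conditional independence (Lauritzen, 1996, Section 3.1), $v\not\sim w$ exactly when $\log f$ is almost everywhere the sum of a function free of $v$ and a function free of $w$.

Fix $k\in T\setminus S^*$ and an entry $v$ of feature $k$. Since $F$ is free of $v$, such a splitting exists for $\log f(z_T)$ exactly when it exists for $\log f(\check z_T)$. Therefore
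$$(k,a)\sim(i,c)\iff(k,\ell-a)\sim(i,\ell-c).\tag{7}$$

Given all other entries, $(j,\ell)$ has density $p_j(\cdot\mid\text{parents})$ by B1. It is thus related by $\sim$ only to its parents. Together with (7), this gives
$$(k,0)\sim(i,t)\ \Rightarrow\ i\to_t k,\qquad\quad (i,0)\sim(k,t)\ \Rightarrow\ k\to_t i.\tag{8}$$
In particular, neither premise can hold with $t=0$.

**Step 3. Every edge at $k$ is reciprocated.** Under faithfulness, an edge $i\to_s j$ implies $(i,0)\sim(j,s)$. For $\ell=1$ this holds without faithfulness, because the conditional density of $(j,1)$ given the rest is $p_j$, which depends on $x_i^0$ by B1. In either case, (8) yields
$$k\to_s i\iff i\to_s k.\tag{9}$$
This proves (b), since every feature of $T$ shares an edge with another feature.

**Step 4. A subtraction rule.** Assume faithfulness. Put $A_j=\{s:j\to_s k\}$ for $j\ne k$, and $A_k=\{0\}\cup\{s:k\to_s k\}$. By (8) and (9),
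$$(k,a)\sim(i,c)\text{ and }\min(a,c)=0\ \Longrightarrow\ |a-c|\in A_i.\tag{10}$$
We claim that
$$s\in A_j\text{ and an edge of lag }b\text{ joins }i\text{ and }j\ \Longrightarrow\ |s-b|\in A_i,\tag{11}$$
whatever the direction of the edge, and including the case $i=j$.

If $s=0$, then $j=k$ and the claim follows from (9). Otherwise both $k\to_s j$ and $j\to_s k$ are edges. There are two cases.

- If $i\to_b j$, put $t=\max(s,b)$ and consider $(k,t-s)\to(j,t)\leftarrow(i,t-b)$. The middle node is a collider inside the window.
- If $j\to_b i$, put $t=\min(s,b)$ and consider $(k,s-t)\leftarrow(j,-t)\to(i,b-t)$. The middle node is a non-collider outside the window.

In both cases the ends lie in the window, at times $0$ and $|s-b|$ in some order. If the ends coincide, then $i=k$ and $s=b$, and the claim reads $0\in A_k$. Otherwise they are d-connected given the rest of the window. Faithfulness and (10) then give (11).

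**Step 5. Solving the rule.** Starting from $0\in A_k$, rule (11) shows that $A_j\neq\emptyset$ for every $j$ in the component $\mathcal C$ of $k$. With (9), this is the first hub condition.

Every positive $s'\in A_j$ is the lag of an edge joining $j$ and $k$. So (11) gives $|s-s'|\in A_k$ for all $s,s'\in A_j$, the case $s'=0$ being trivial. In particular, $A_k$ is closed under absolute differences. Either $A_k=\{0\}$, and we put $q=0$, or $A_k$ consists of multiples of its least positive element $q$. In both cases all elements of $A_j$ are congruent modulo $q$. Put $s_j=\min A_j$, so that $s_k=0$ and $s_j>0$ for $j\ne k$.

Suppose $q=0$, so that $A_j=\{s_j\}$. For an edge of lag $b$ joining $i$ and $j$, rule (11) gives $|s_j-b|=s_i$ and $|s_i-b|=s_j$. If $b\ne s_i+s_j$, then $b=s_j-s_i=s_i-s_j$, contradicting $b\ge1$.

Suppose $q>0$, and take $j\in\mathcal C\setminus\{k\}$, which exists by B1. Apply (11) to $q\in A_k$ and the edge of lag $s_j$ joining $k$ and $j$. This gives $|q-s_j|\in A_j$. Minimality of $s_j$ forces $s_j<q$. The numbers $s_j$ and $q-s_j$ then lie in $(0,q)$ and are congruent, so $s_j=q/2$. Hence $q$ is even, and $s_i\equiv-s_i$ for every $i\in\mathcal C$. For any edge of lag $b$ joining $i$ and $j$, rule (11) gives $\pm(s_j-b)\equiv s_i$, that is, $b\equiv s_i+s_j\pmod q$.

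Thus $k$ is a resonant hub. Its component contains a two-cycle, and all its self-loops have lag $b\equiv2s_j\pmod q$, which is even. This proves (a).

**Step 6. Generic tables.** The positive tables form an open convex subset of an affine space. On this set the stationary law is the unique solution of a linear system with polynomial coefficients. So $f(z)$ and $e^{F(z)}$ are rational functions of the tables. The same holds with same-time edges and after summing out hidden nodes.

Given $k\in T$, choose an edge $i\to_s j$ with $i\ne j$ in $T$ and $k\in\{i,j\}$. Make every table uniform except
$$p_j\propto1+\tfrac12a(x_j^t)\,b(x_i^{t-s}),$$
where $a,b$ are nonconstant, bounded by 1, and centered under the uniform law. At this parameter point,
$$f\propto\prod_{t=s}^{\ell}\Big(1+\tfrac12a(x_j^t)\,b(x_i^{t-s})\Big).$$
Hence $(i,0)\sim(j,s)$ but $(i,\ell)\not\sim(j,\ell-s)$. The argument for (7), which uses only positivity, shows that $F$ depends on feature $k$.

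There are therefore windows $z,z'$, differing only in feature $k$, for which the rational function $e^{F(z)}-e^{F(z')}$ is not identically zero. Its zero set is Lebesgue-null. Taking the union over $k\in T$ and applying Step 1 proves (c). □

### A.3 Proof of Theorem 2.5

**Step 1. A circulation in $h$.** Put
$$J(A,B)=\Pr(h^0\in A,h^1\in B)-\Pr(h^0\in B,h^1\in A).$$
It is nonzero for some measurable $A,B$. Since $J$ is biadditive and antisymmetric, we may take $A,B$ disjoint with $c:=J(A,B)>0$. Let $C$ be the complement of $A\cup B$. Stationarity gives $J(A,B)=J(B,C)=J(C,A)=c$.

For a stationary finite-valued process with two-time table $Q$, call $Q-Q^\top$ its *flow*. We have shown that a three-valued function of $h^t$ has as its flow $c$ times the unit flow around a triangle.

**Step 2. The interacting process.** Let $x_1^t$ be independent fair signs, and let $x_2^t$ be a sign with conditional mean $\epsilon x_1^{t-1}$, where $0<\epsilon<1$. This process satisfies (i). On the four states its table is $P_\epsilon(x,y)=(1+\epsilon x_1y_2)/16$.

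Its flow $J_\epsilon$ has zero row sums. Fix a state $o$, and let $C_{oab}$ be the unit flow $o\to a\to b\to o$. Then
$$J_\epsilon=\sum_{\{a,b\}\not\ni o}J_\epsilon(a,b)\,C_{oab}.$$
Indeed, the difference of the two sides has zero row sums and is supported on edges at $o$, so it vanishes. Orient the three pairs so that the coefficients $\alpha_1,\alpha_2,\alpha_3$ are nonnegative. They are $O(\epsilon)$.

**Step 3. The nuisance process.** For $i=1,2,3$, let $g_i^t$ be the three-valued function of $h_i^t$, relabelled to circulate around the $i$th triangle. Denote its table by $Q_i$ and its marginal by $\pi_i$. Put $w_i=\sqrt{\alpha_i/c}$ and $w_0=1-w_1-w_2-w_3$. Define $\pi_0$ and $Q_0$ by
$$\sum_{i=0}^3w_i\pi_i=\text{uniform},\qquad \sum_{i=0}^3w_i^2Q_i+\sum_{i\ne j}w_iw_j\,\pi_i\pi_j^\top=P_\epsilon.\tag{12}$$

Subtracting the transpose of the second equation shows that $Q_0$ is symmetric. Summing rows shows that its marginal is $\pi_0$. Its entries tend to $1/16$ as $\epsilon\to0$. For small $\epsilon$, it is therefore the table of a stationary reversible Markov chain $g_0$.

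Let the $\zeta^t$ be independent with law $(w_0,\dots,w_3)$, and take $\zeta,g_0,h_1,h_2,h_3$ mutually independent. Set $r^t=(\zeta^t,g_0^t)$ and $x^t=g^t_{\zeta^t}$. By (12), this process has table $P_\epsilon$. □

### A.4 Proof of Theorem 3.1

At a cost of $\beta$ in probability, we may assume that the windows are independent.

**Step 1. A variational identity.** For odd $g$, the measure $P_g=2\sigma(g)\bar P$ is a probability measure, and $P=P_F$ by (6). Since $\mathrm{RI}([p])=\mathrm{RI}(T)$,
$$\mathbb E\log(2\sigma(g(Z)))=\mathrm{RI}(T)-\mathrm{KL}(P\|P_g).\tag{13}$$
If $g$ depends only on $z_S$, the same calculation for $P_S$ bounds the left side by $\mathrm{RI}(S)$. Hence
$$\mathrm{KL}(P\|P_g)\ge\Delta(S):=\mathrm{RI}(T)-\mathrm{RI}(S).$$

Write $d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the inequality
$$\mathrm{KL}(P\|Q)\le(2+\log\|dP/dQ\|_\infty)\,d^2(P,Q)$$
(Birgé and Massart, 1998, Lemma 5). For $g\in\mathcal G_S$ we have $dP/dP_g\le1+e^M\le e^{M+1}$. Therefore $d^2(P,P_g)\ge\Delta(S)/(M+3)$.

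**Step 2. An upper bound for every $S$.** Put $R_0=n^{-1}\sum_i\log(2\sigma(F(Z_i)))$. We have
$$\mathbb E\sqrt{\sigma(g)/\sigma(F)}=1-d^2(P,P_g)/2 .$$
By Markov's inequality, outside an event of probability $e^{-u}$,
$$\frac1n\sum_i\log\frac{\sigma(g(Z_i))}{\sigma(F(Z_i))}\le-d^2(P,P_g)+\frac{2u}n .$$
The nets contain at most $e^K(ep/m)^m$ functions in total, and $\log\sigma$ is 1-Lipschitz. So with probability at least $1-\delta/2$, for all $|S|\le m$,
$$\hat R(S)\le R_0+\varepsilon+\frac{2u}n-\frac{\Delta(S)}{M+3}.\tag{14}$$

**Step 3. A lower bound for $T$.** Let $Y=\log(\sigma(F)/\sigma(g^*))$, $\theta=1/(M+1)$ and $\psi(y)=y+e^{-y}-1$. Then $Y\le1/\theta$ and $\mathbb Ee^{-Y}=1$. By (13), $\mathbb E\psi(Y)=\mathbb EY\le\varepsilon$.

For $y\le1/\theta$ we have $e^{\theta y}-1-\theta y\le\theta^2y^2\le3\theta\psi(y)$. The last inequality uses $\psi(y)\ge y^2/2$ for $y\le0$ and $\psi(y)\ge y^2/(2+y)$ for $y\ge0$. Hence $\mathbb Ee^{\theta Y}\le e^{4\theta\varepsilon}$. By Markov's inequality, with probability at least $1-\delta/2$,
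$$\hat R(T)\ge R_0-4\varepsilon-(M+1)u/n.\tag{15}$$

**Step 4. Conclusion.** Combining (14) and (15) gives, for all $|S|\le m$,
$$\hat R(S)\le\hat R(T)+\lambda-\Delta(S)/(M+3).$$
So $T$ is one of the sets in (4), and $\hat S\subseteq T$. Every set $S$ in (4) has $\hat R(S)\ge\hat R(T)-\lambda$, and hence $\Delta(S)\le2(M+3)\lambda$. It therefore contains each $k$ with $\gamma_k>2(M+3)\lambda$. □

### A.5 Proof of Theorem 3.3

**Step 1. The family.** Let each feature consist of $r$ signs, and put $\theta=\sqrt{8\gamma}\le1/2$. For $|T|=m$ and nonempty $a\subseteq[r]$, set
$$j=\max T,\qquad\chi_a(x)=\prod_{k\in T\setminus j}\ \prod_{b\in a}x_{k,b}.$$
All signs are drawn fairly and independently, except that $x^t_{j,1}$ has conditional mean $\theta\chi_a(x^{t-1})$. This process is acyclic and 1-dependent, and it satisfies B1–B3.

Its window density relative to the uniform law is $1+\theta\chi_a(x^0)x^1_{j,1}$, so $|F|\le\log3$. For $|S|=m$, let $\mathcal G_S$ consist of the $2^r-1$ functions $F$ that arise when $T=S$. For smaller $S$, let $\mathcal G_S=\{0\}$.

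If $S\not\supseteq T$, then $P_S$ is uniform and $\mathrm{RI}(S)=0$. The total variation distance between $P$ and $\bar P$ is $\theta/4$. Pinsker's inequality gives $\mathrm{RI}(T)\ge\theta^2/8=\gamma$. This proves (i).

**Step 2. A second moment bound.** Let $\mathbb P_0$ be the uniform law on trajectories of length $N$. The likelihood ratio is
$$L_{T,a}=\prod_{t=2}^N\big(1+\theta\chi_a(x^{t-1})x^t_{j,1}\big).$$
Average first over the signs $x^t_{j,1}$. This shows that $\mathbb E_0L_{T,a}L_{T,a'}$ equals 1 for $a\ne a'$ and $(1+\theta^2)^{N-1}$ for $a=a'$. The average $L_T$ over $a$ therefore has $\mathbb E_0L_T^2\le1+e^{8\gamma N-K}$.

Let $H=\binom pm\ge6$, and suppose $8\gamma N\le K+\frac12\log H$. For any estimator $\hat T$, two applications of the Cauchy–Schwarz inequality bound the average success probability by
$$\frac1H\sum_T\sqrt{(1+\sqrt H)\,\mathbb P_0(\hat T=T)}\le\sqrt{\frac{1+\sqrt H}{H}}<0.8 .$$
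This proves (ii). □

### A.6 Proof of Theorem 3.4

Again assume independent windows, at a cost of $\beta$. Let $\Omega$ be the precision matrix of $Z_T$. Then
$$F(z)=\tfrac12\big(\check z_T^\top\Omega\check z_T-z_T^\top\Omega z_T\big)$$
belongs to $\mathcal G_T$. By Step 1 of Appendix A.4, the population version of (3) equals $\mathrm{RI}([p])$ for $S\supseteq T$ and is at most $\mathrm{RI}(S)$ for every $S$. Deleting $k$ from $[p]$ thus leaves it unchanged if $k\notin T$, and lowers it by at least $\gamma$ if $k\in T$.

Let $V$ be the largest absolute difference between the empirical and population objectives over $\mathcal G_{[p]}$. It suffices to show that $V\le\gamma/8$.

The map $y\mapsto\log(2\sigma(y))$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two inside an increasing convex function. With independent fair signs $e_i$, they give
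$$\mathbb Ee^{\tau V}\le\mathbb E\exp\Big(4\tau M\max_{v,w}\Big|\frac1n\sum_ie_iZ_{i,v}Z_{i,w}\Big|\Big),$$
where $v,w$ range over the $d=p(\ell+1)$ window entries.

Each summand is centered, with subexponential norm at most a constant times $\kappa^2$. For absolute constants $c,C'$ and $0<\tau\le cn/(M\kappa^2)$, the right side is therefore at most $2d^2\exp(C'\tau^2M^2\kappa^4/n)$. Take
$$\tau=\frac{\sqrt{n\log(2d^2/\delta)}}{M\kappa^2},$$
which lies in this range under the hypothesis on $n$. With probability at least $1-\delta$,
$$V\le(C'+1)M\kappa^2\sqrt{\log(2d^2/\delta)/n}\le\gamma/8 .$$

Finally, each of the $p+1$ programs maximizes a concave function of at most $d^2$ coefficients over an $\ell_1$ ball intersected with a subspace. Solving them to additive accuracy $\gamma/16$ gives the same selected set. □
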